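# THE MAXIMUM PRINCIPLE FOR NEURAL NETWORKS OF ARBITRARY WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Beise and Dias Da Cruz proved a maximum principle for networks with continuous monotonic activation and no layer wider than the input. We replace their width bound by a necessary and sufficient condition. For weight matrices of any size, the principle holds for all biases and all continuous nondecreasing activations if and only if an explicit system of linear sign conditions has no solution of full rank. If a solution exists, then every bounded non-constant activation of this kind produces a strict local maximum for suitable biases. The characterization extends to skip connections and prescribed slope ranges, and deciding it is coNP-complete. We also determine the exact approximation error of width $n$ networks on a sphere in $\mathbb R^n$, $n\ge2$, together with finitely many inner points. In particular, these networks are universal on the sphere. This answers both questions that accompany the original maximum principle.

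## 1 INTRODUCTION

Sufficiently wide neural networks approximate every continuous function on a compact set (Cybenko, 1989). For monotonic activations, depth cannot replace width once no layer is wider than the input (Hanin & Sellke, 2017; Johnson, 2018). Beise & Dias Da Cruz (2020, Theorem 1) traced this failure to a maximum principle: such a network attains its maximum over any compact set on the boundary. Directly after this theorem they raise two questions. Are these networks universal on the unit sphere? Under what circumstances does the principle extend to wider networks? Concerning the second, they show that bounding the ranks of the weight matrices by the input dimension is not enough.

In this work, we characterize the weights that force the maximum principle, without any restriction on width or depth. We then answer the question about the sphere affirmatively.

We use the following notation. The input dimension is $n=n_0$. The interior and boundary of a set $M$ are $M^\circ$ and $\partial M$. The norm $\|\cdot\|$ is Euclidean, $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and $e_i$ is the $i$-th unit vector. The function $\operatorname{sign}$ takes values in $\{-1,0,1\}$ and acts on vectors entrywise. A network function has the form

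$$F(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1}\big)+b_L,\qquad W_j\in\mathbb R^{n_j\times n_{j-1}}. \tag{1}$$

Unless stated otherwise, $n_L=1$ and each hidden neuron may have its own activation function. We write $\mathcal{NN}^k_\sigma(n)$ for the network functions $\mathbb R^n\to\mathbb R^k$ with common activation $\sigma$, hidden widths at most $n$ and any depth $L\ge1$. We omit $k$ if $k=1$. A function $F$ *satisfies the maximum principle* if

$$\max_{M}F=\max_{\partial M}F\quad\text{for every non-empty compact }M\subset\mathbb R^n .$$

## 2 RELATED WORK

For width at most $n$, unboundedness of level sets and decision regions was established by Johnson (2018) and Beise et al. (2021). Rochau et al. (2024) give related lower bounds for vector-valued targets. Ren & Lim (2026) prove that networks of width $n$ with monotonic activations cannot separate manifolds with non-zero linking number. All of these results assume a width bound.

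A second line of work studies critical points. Kuehn & Kuntz (2026) classify their existence and degeneracy according to the shape of the architecture. Kuehn et al. (2026) exclude them for narrow residual networks in two parameter regimes. Absence of critical points is sufficient for the maximum principle, but it is not necessary. The main step of our proof handles the weights for which critical points do occur.

On the positive side, Hwang (2023) approximates diffeomorphisms of $\mathbb R^n$ with width $n$ for leaky ReLU and width $n+1$ for ReLU. Vallin et al. (2024) use successive half-space projections to approximate a graph by the decision boundary of a ReLU network of width $n$. Our Proposition 3 builds on that idea.

Two further tools are borrowed. Describing monotone maps by positive diagonal matrices and sign vectors is familiar from injectivity theory (Müller et al., 2016; Feliu et al., 2019). Describing activations by their slope ranges is standard in network certification (Fazlyab et al., 2019).

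This paper contributes three results.

1. We give a necessary and sufficient condition on the weights for the maximum principle (Theorems 1 and 2). It contains the theorem of Beise and Dias Da Cruz, and it extends the linking obstruction of Ren and Lim to all weights that satisfy it.
2. We determine the exact approximation error at width $n$ on star-shaped boundaries with inner points (Theorem 3).
3. We show that the condition is coNP-complete to decide, already for two hidden layers (Theorem 4).

## 3 MAXIMUM PRINCIPLE

Fix weights $W_1,\dots,W_L$ with $L\ge2$, and put $u_L=1$. We call vectors $u_j\in\mathbb R^{n_j}$, $1\le j<L$, a *certificate* if

$$\operatorname{sign}u_j=\operatorname{sign}\big(W_{j+1}^Tu_{j+1}\big)\quad(1\le j<L),\qquad W_1^Tu_1=0, \tag{2}$$

and

$$\text{the rows } e_i^TW_j\cdots W_1\ \text{ with } 1\le j<L \text{ and } (u_j)_i\ne0\ \text{ span }\mathbb R^n. \tag{3}$$

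**Theorem 1** (Exact Maximum Principle). *Let $W_1,\dots,W_L$ have arbitrary sizes. Let $\sigma_0$ be any bounded, non-constant, continuous, nondecreasing function. For the network functions (1) with these weights, the following are equivalent.*

- *(a) There is no certificate.*
- *(b) For all biases and all continuous nondecreasing activations, $F$ satisfies the maximum principle.*
- *(c) For all such $F$ and every compact $C\subset\{(x,x'):F(x)>F(x')\}$, the map $C\to\mathbb R^n\setminus\{0\}$, $(x,x')\mapsto x-x'$, is homotopic to a constant.*
- *(d) With activation $\sigma_0$ at every neuron, no choice of biases gives $F$ a strict local maximum.*
- *(e) No choice of biases, and of activations from $\{\max(t,0),\min(t,0)\}$, gives $F$ a strict local maximum.*

Thus a single activation, such as tanh, decides the matter for all monotone activations.

The linking number of disjoint closed oriented manifolds $K_1,K_2\subset\mathbb R^n$ with dimensions summing to $n-1$ is the degree of $(x-x')/\|x-x'\|$ on $K_1\times K_2$. By (c), weights without a certificate never give $\min_{K_1}F>\max_{K_2}F$ when this number is non-zero, whatever the width.

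Since $\min(t,0)=-\mathrm{ReLU}(-t)$, statement (e) concerns ReLU networks in which the incoming and outgoing weights of some neurons have been negated. Widths, ranks, singular values and zero patterns are unchanged by this operation. Hence every condition on these data that guarantees the maximum principle for ReLU networks is a special case of (a).

**Corollary 1.**

1. *Suppose that for each $j<L$ we have $n_j\ge n$ and the $n\times n$ minors of $W_j$ are all positive or all negative. Suppose that the non-zero entries of $W_L$ change sign at most $n-1$ times. Then (a)–(e) hold for these weights and for all limits of such weights.*
2. *In particular, (a)–(e) hold if all $n_j\le n$.*
3. *For $L=2$, let $w_i$ be the rows of $W_1$ and $c_i$ the entries of $W_2$. Then (a)–(e) hold exactly if all $c_iw_i$ lie in a closed half-space bounded by a hyperplane through $0$.*

Totally positive matrices exist in every size. So the first item covers a non-empty open set of weights for every depth and all hidden widths $n_j\ge n$. The second item contains the theorem of Beise and Dias Da Cruz, since a nonincreasing activation can be negated together with its outgoing weights.

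**Example 1.** *Let $n=1$, $W_1=(1,1)^T$, $W_2=\frac15\begin{pmatrix}1&-2\\-2&4\end{pmatrix}$ and $W_3=(1,0)$, as in the rank one counterexample of Beise and Dias Da Cruz. Then $u_1=(1,-1)^T$, $u_2=(1,0)^T$ is a certificate.*

**Example 2.** *Let $n=2$, let $W_1$ be the identity, let $W_2$ be the $3\times2$ matrix of ones, and let $W_3=(1,-1,1)$. Then $u_1=0$, $u_2=(1,-2,1)^T$ solves (2), but no solution satisfies (3). So the rank condition cannot be dropped.*

**Example 3.** *The weights $W_1=(1,1)^T$, $W_2=(1,-1)$ have a certificate, yet $\mathrm{ReLU}(x+b)-\mathrm{ReLU}(x+b')$ is always monotonic. So ReLU alone does not suffice in (e).*

We prove the result for general feedforward networks, which include residual networks. Number the hidden neurons $1,\dots,N$ in order of evaluation, and let

$$z=Ay+Bx+b,\qquad y_i=\sigma_i(z_i),\qquad F(x)=c^Ty+a^Tx+b_0, \tag{4}$$

where $A\in\mathbb R^{N\times N}$ is strictly lower triangular. The weights are $A,B,c,a$, and the biases are $b,b_0$.

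Fix non-empty open intervals $I_i\subset\mathbb R$, possibly unbounded, and put $\Lambda=I_1\times\dots\times I_N$. Call $\sigma_i$ *admissible* if it is continuous and all its difference quotients lie in $\overline{I_i}$. For $d\in\Lambda$ write $D=\operatorname{diag}(d)$ and define

$$P(d)=(I-AD)^{-1}B,\qquad \beta(d)=(I-A^TD)^{-1}c,\qquad g(d)=a+B^TD\beta(d). \tag{5}$$

For zero biases and $\sigma_i(t)=d_it$, the network computes $z=P(d)x$ and $F(x)=g(d)^Tx$. A zero of the polynomial map $g:\Lambda\to\mathbb R^n$ is *regular* if the Jacobian of $g$ has rank $n$ there.

**Theorem 2.** *For fixed weights in (4), the following are equivalent.*

- *(a′) The map $g$ has no regular zero in $\Lambda$.*
- *(b′) For all biases and admissible activations, $F$ satisfies the maximum principle.*
- *(c′) All these $F$ have the homotopy property in Theorem 1(c).*
- *(d′) None of these $F$ has a strict local maximum.*

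Let $\alpha_i(d)^T$ be the $i$-th row of $P(d)$, and set

$$U_S(d)=\operatorname{span}\{\alpha_i(d):i\in S\},\qquad S\subset\{1,\dots,N\}.$$

The *support* of a zero $d$ of $g$ is the set $\{i:\beta_i(d)\ne0\}$. We need two elementary facts.

First, we have $c^T=\beta(d)^T(I-DA)$, $B=(I-AD')P(d')$ and $g(d')^T=a^T+c^TD'P(d')$. Therefore

$$g(d')^T-g(d)^T=\beta(d)^T\big[(I-DA)D'-D(I-AD')\big]P(d').$$

The bracket equals $D'-D$, so

$$g(d')-g(d)=\sum_i(d_i'-d_i)\,\beta_i(d)\,\alpha_i(d'). \tag{6}$$

In particular $\partial_ig=\beta_i\alpha_i$. A zero $d$ with support $S$ is therefore regular exactly if $U_S(d)=\mathbb R^n$.

Second,

$$U_S(d)=U_S(d')\quad\text{if } d_i=d_i'\text{ for all }i\notin S. \tag{7}$$

Indeed, if $z=P(d)x$ vanishes on $S$, then $Dz=D'z$ and hence $z=P(d')x$. By symmetry, the two spaces have the same orthogonal complement.

The next proposition is the central step. It shows that one suitably chosen zero controls $g$ on all of $\Lambda$.

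**Proposition 1.** *Let $d^0\in\Lambda$ be a zero of $g$ whose support $S$ is maximal under inclusion among all zeros in $\Lambda$. Then $g(d)\in U_S(d)$ for every $d\in\Lambda$, and $\dim U_S(d)$ is constant on $\Lambda$.*

*Proof.* The first assertion follows from (6). By (7), it suffices to prove the second on

$$\Lambda^*=\{d\in\Lambda:d_i=d_i^0\text{ for all }i\in S\}.$$

Put $\beta^0=\beta(d^0)$. For $d\in\Lambda^*$ we have $D\beta^0=D^0\beta^0$, so $\beta(d)=\beta^0$ and $g(d)=0$. Consider the space of linear relations

$$\mathcal R(d)=\{\lambda\in\mathbb R^N:\ \lambda_i=0\text{ for }i\notin S,\ \ P(d)^T\lambda=0\}.$$

Since $\dim U_S(d)=|S|-\dim\mathcal R(d)$, it is enough to show that $\mathcal R(d)$ is independent of $d\in\Lambda^*$.

Let $d\in\Lambda^*$ and $\lambda\in\mathcal R(d)$. Put $\gamma=(I-DA^T)^{-1}\lambda$ and $\eta=A^T\gamma$. Then

$$\gamma=D\eta+\lambda,\qquad B^T\gamma=P(d)^T\lambda=0. \tag{8}$$

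For small $t\neq0$, define $d(t)\in\Lambda$ by

$$d_i(t)=\frac{d_i\beta_i^0+t\gamma_i}{\beta^0_i+t\eta_i}\quad(i\in S),\qquad d_i(t)=d_i\quad(i\notin S).$$

Outside $S$ we have $\beta_i^0=0$ and $\gamma_i=d_i\eta_i$. Thus $D(t)(\beta^0+t\eta)=D\beta^0+t\gamma$ holds in every coordinate. Multiplying by $A^T$ and adding $c$ shows that $\beta(d(t))=\beta^0+t\eta$. Multiplying by $B^T$ and adding $a$ then gives $g(d(t))=0$.

For small $t$, the support of this zero contains $S$. By maximality, $\eta_i=0$ for all $i\notin S$.

Now let $d'\in\Lambda^*$. Since $\eta$ vanishes outside $S$, we have $D'\eta=D\eta$. By (8), $(I-D'A^T)\gamma=\lambda$, and so $P(d')^T\lambda=B^T\gamma=0$. Hence $\mathcal R(d)\subset\mathcal R(d')$, and equality follows by symmetry. $\square$

Call a zero with support $S$ *full* if $U_S(d')=\mathbb R^n$ for all $d'\in\Lambda$. A full zero is regular. Conversely, let $d$ be a regular zero, and choose a maximal support $S$ containing the support of $d$. Then $U_S(d)=\mathbb R^n$, so a zero with support $S$ is full by Proposition 1. Thus

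$$g\text{ has a regular zero}\iff g\text{ has a full zero}. \tag{9}$$

**Proposition 2.** *Let $d$ be a full zero with support $S$. Suppose that continuous functions $\sigma_i$ and points $t_i\in\mathbb R$ have the following properties.*

1. *For $i\in S$, the function $t\mapsto\beta_i(d)(\sigma_i(t)-d_it)$ has a strict local maximum at $t_i$.*
2. *For $i\notin S$, the quotient $(\sigma_i(t)-\sigma_i(t_i))/(t-t_i)$ lies in $I_i$ for all $t\ne t_i$ near $t_i$.*

*Then $F$ has a strict local maximum at $0$ for suitable biases.*

*Proof.* Choose the biases successively so that $z_i(0)=t_i$. Insert $c^T=\beta(d)^T(I-DA)$ and $Ay=z-Bx-b$ into (4). This gives

$$F(x)=\text{const}+g(d)^Tx+\sum_{i\in S}\beta_i(d)\big(\sigma_i(z_i(x))-d_iz_i(x)\big).$$

The linear term vanishes. So for $x$ near $0$ we have $F(x)\le F(0)$, and equality forces $z_i(x)=t_i$ for all $i\in S$.

Suppose that equality holds. By property 2, there is $d'\in\Lambda$ with $y(x)-y(0)=D'(z(x)-z(0))$. Here $d'_i\in I_i$ is arbitrary whenever $z_i(x)=t_i$. It follows that $z(x)-z(0)=P(d')x$. Hence $x$ is orthogonal to $U_S(d')=\mathbb R^n$, and $x=0$. $\square$

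*Proof.* (Theorem 2) **(a′) implies (c′).** We first find a continuous map

$$v:\Lambda\to\mathbb R^n\setminus\{0\}\quad\text{with}\quad v(d)^Tg(d)\ge0 .$$

If $g$ has no zero, take $v=g$. Otherwise choose a maximal support $S$. By (a′) and Proposition 1, the spaces $U_S(d)^\perp$ have constant positive dimension. They therefore form a vector bundle over $\Lambda$, which is trivial because $\Lambda$ is convex. Let $v$ be a nowhere vanishing section. Since $g(d)\in U_S(d)$, we have $v^Tg=0$.

Let $F$ and $C$ be given. Replace $\sigma_i(t)$ by $(1-\varepsilon)\tilde\sigma_i(t)+\varepsilon\kappa_it$, where $\tilde\sigma_i$ is a mollification of $\sigma_i$ and $\kappa_i\in I_i$. The new activations are smooth, with derivatives in $I_i$. The resulting networks approximate $F$ locally uniformly, so the strict inequality on the compact set $C$ persists. We may therefore assume that the activations have this form.

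Define the continuous map $d:C\to\Lambda$ by

$$d_i(x,x')=\int_0^1\sigma_i'\big(sz_i(x)+(1-s)z_i(x')\big)\,ds .$$

Subtracting the equations (4) at $x$ and $x'$ gives

$$g(d(x,x'))^T(x-x')=F(x)-F(x')>0 .$$

Two non-zero vectors with non-negative inner product are joined by a segment that avoids $0$. Straight-line homotopies in $\mathbb R^n\setminus\{0\}$ thus lead from $x-x'$ to $g\circ d$, and from there to $v\circ d$. The last map is homotopic to a constant, since $\Lambda$ is convex.

**(c′) implies (b′).** Suppose that $F(x_0)>\max_{\partial M}F$ for some $x_0\in M^\circ$, and take $C=\{x_0\}\times\partial M$. The map $x'\mapsto x_0-x'$ has Brouwer degree $(-1)^n$ on $M^\circ$ with respect to $0$. Its restriction to $\partial(M^\circ)\subset\partial M$ is therefore not homotopic to a constant in $\mathbb R^n\setminus\{0\}$. This contradicts (c′).

**(b′) implies (d′).** Apply (b′) to small closed balls.

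**(d′) implies (a′).** If (a′) fails, (9) provides a full zero $d$. For small $\varepsilon>0$, the activations $\sigma_i(t)=d_it-\varepsilon\beta_i(d)|t|$ are admissible. They satisfy the hypotheses of Proposition 2 with all $t_i=0$, so (d′) fails. $\square$

*Proof.* (Theorem 1) Write (1) in the form (4) and take $\Lambda=(0,\infty)^N$. Let $D_j$ and $\beta^{j}$ be the blocks of $D$ and $\beta(d)$ belonging to layer $j$. With $u_j=D_j\beta^{j}$, the definitions (5) read

$$\beta^{j}=W_{j+1}^Tu_{j+1},\qquad g(d)=W_1^Tu_1 .$$

So every zero of $g$ gives a solution of (2) with the same support. For $\mathbf 1=(1,\dots,1)$, the vectors $\alpha_i(\mathbf 1)$ are the rows of the products $W_j\cdots W_1$. Hence a full zero gives a certificate.

Conversely, take a certificate, and let $S$ index its non-zero entries. On $S$, define $d$ by the entrywise quotients of $u_j$ and $W_{j+1}^Tu_{j+1}$. Put $d_i=1$ elsewhere. Then $d\in\Lambda$ is a zero with support $S$. By (7) and (3), $U_S(d)=U_S(\mathbf 1)=\mathbb R^n$, so $d$ is regular.

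By (9), (a) is equivalent to (a′). Theorem 2 now shows that (a), (b) and (c) are equivalent and imply (d) and (e).

Suppose that (a) fails, and let $d$ be a full zero with support $S$. Replacing $d$ by $\mu d$ with $\mu>0$ multiplies $g(d)$ and each $\beta^j$ by a positive number. So $\mu d$ is again a full zero with support $S$.

To refute (e), scale so that all $d_i<1$. For $i\in S$, take $t_i=0$, with $\sigma_i(t)=\min(t,0)$ if $\beta_i(d)>0$ and $\sigma_i(t)=\max(t,0)$ if $\beta_i(d)<0$. For $i\notin S$, take ReLU and $t_i=1$. Proposition 2 applies.

To refute (d), fix $s<s'$ with $\sigma_0(s)<\sigma_0(s')$ and put $\psi_\kappa(t)=\sigma_0(t)-\kappa t$. For small $\kappa>0$ we have $\psi_\kappa(s)<\psi_\kappa(s')$, and $\psi_\kappa(t)\to\mp\infty$ as $t\to\pm\infty$. Thus the maximum of $\psi_\kappa$ on $[s,\infty)$ and its minimum on $(-\infty,s']$ are attained, and only at interior points.

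The maximal value is a convex function of $\kappa$, and $-t$ is a subgradient for every maximizer $t$. So the maximizer is unique for all but countably many $\kappa$. The same argument applies to the minimizer. We can therefore scale $d$ so that every $\psi_{d_i}$ has both a strict local maximum and a strict local minimum. This provides $t_i$ for $i\in S$.

For $i\notin S$, choose $t_i$ so that $\sigma_0$ takes the value $\sigma_0(t_i)$ only once. This is possible because a monotone function takes at most countably many values more than once. Proposition 2 applies again. $\square$

*Proof.* (Corollary 1) For the first item, the case $W_L=0$ is trivial. Otherwise split the indices of $W_L$ into $n$ non-empty consecutive blocks, none of which contains entries of both signs. Define $V\in\mathbb R^{n\times n_{L-1}}$ as follows. Its $k$-th row vanishes outside block $k$. On that block it consists of the absolute values of the entries of $W_L$, or of ones if these entries all vanish.

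Then $W_L=\lambda^TV$ with $\lambda\ne0$. The $n\times n$ minors of $V$ are non-negative and not all zero. By the Cauchy–Binet formula,

$$J(d)=VD_{L-1}W_{L-1}\cdots D_1W_1$$

is invertible for all positive $d$. So $g(d)=J(d)^T\lambda$ has no zero, and (b) holds. Property (b) passes to limits of the weights, because the network functions converge locally uniformly.

For the second item, pad all hidden layers to width $n$ with zero weights, and approximate $W_1,\dots,W_{L-1}$ by invertible matrices. The first item then applies.

For the third item, a certificate exists exactly if the $c_iw_i$ span $\mathbb R^n$ and have a vanishing combination with positive coefficients. By Stiemke's theorem of the alternative, this means that no $v\ne0$ has non-negative inner product with all of them. $\square$

## 4 APPROXIMATION PROPERTIES ON BOUNDARIES

Beise & Dias Da Cruz (2020, Corollary 1) deduce that a boundary together with one inner point does not admit universal approximation at width $n$. We show that on star-shaped boundaries the maximum principle accounts for the entire error.

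In this section $n\ge2$, and $\sigma$ is continuous and monotonic. We also assume:

**(R)** At some point, $\sigma$ either has two different finite one-sided derivatives, or is twice differentiable with $\sigma'\sigma''\ne0$.

This covers ReLU, leaky ReLU, ELU, softplus, sigmoid and tanh.

**Theorem 3.** *Let $\Gamma\subset\mathbb R^n\setminus\{0\}$ be compact and meet every ray from $0$ exactly once. Let $E$ be a finite, possibly empty, subset of $\{x:\|x\|<\operatorname{dist}(0,\Gamma)\}$, and put $M=\Gamma\cup E$. Then every continuous $f:M\to\mathbb R$ satisfies*

$$\inf_{F\in\mathcal{NN}_\sigma(n)}\ \max_M|f-F|=\frac12\max\Big\{\max_Mf-\max_\Gamma f,\ \ \min_\Gamma f-\min_Mf\Big\}. \tag{10}$$

Taking $E=\emptyset$ gives the following.

**Corollary 2.** *The class $\mathcal{NN}_\sigma(n)$ is dense in the continuous functions on the unit sphere $S^{n-1}$. The same holds on the boundary of every compact convex set with non-empty interior.*

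Width $n$ is minimal on the sphere, since a narrower first layer identifies two antipodal points.

The proof uses three propositions. The first moves a spherical shell inward while almost preserving a prescribed map.

**Proposition 3.** *Let $0<r<R$ and $\Sigma=\{r\le\|x\|\le R\}$. Let $\Psi$ be a $C^1$ map from a neighbourhood of $\Sigma$ to $\mathbb R^k$. Suppose that a continuous vector field $X$ on $\Sigma$ satisfies $x^TX(x)>0$ and $\Psi'(x)X(x)=0$. Then for every $\varepsilon>0$ there is $G\in\mathcal{NN}^n_{\mathrm{ReLU}}(n)$ that fixes $\mathbb B_r$ pointwise, maps $\Sigma$ into $\Sigma\cap\mathbb B_{r+\varepsilon}$, and satisfies $\|\Psi\circ G-\Psi\|\le\varepsilon$ on $\Sigma$.*

**Proposition 4.** *Let $K\subset\mathbb R^n$ be compact and $f:K\to\mathbb R$ continuous. Suppose that $f(x)\le f(x+te_n)$ whenever $t>0$ and both points lie in $K$. Then $f$ is a uniform limit on $K$ of functions in $\mathcal{NN}_{\mathrm{ReLU}}(n)$.*

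**Proposition 5.** *Under (R), every function in $\mathcal{NN}_{\mathrm{ReLU}}(n)$ is a locally uniform limit of functions in $\mathcal{NN}_\sigma(n)$.*

Proposition 5 follows from standard techniques and is proved in the appendix.

*Proof.* (Proposition 3) Normalize $X$ so that $x^TX(x)=\|x\|$, and put $C=\max_\Sigma\|X\|$. Let $h=(R-r)/m$ for a large integer $m$. For $r\le t\le R-2h$ and a unit vector $w$, define

$$\Pi_{t,w}(x)=x-\mathrm{ReLU}(w^Tx-t)\,X(tw).$$

Since $w^TX(tw)=1$, this map projects onto the half-space $\{w^Tx\le t\}$ along $X(tw)$. It fixes $\mathbb B_r$.

On $\mathbb B_R$, it is realized by one hidden layer. Take a basis $w_2,\dots,w_n$ of $X(tw)^\perp$ and the invertible affine map

$$H(x)=(t-w^Tx,\ w_2^Tx+\kappa,\ \dots,\ w_n^Tx+\kappa).$$

For large $\kappa$ we have $\Pi_{t,w}=H^{-1}\circ\mathrm{ReLU}\circ H$ on $\mathbb B_R$.

The points of $\mathbb B_{t+2h}$ moved by $\Pi=\Pi_{t,w}$ lie in the convex cap

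$$Z=\mathbb B_{t+2h}\cap\{w^Tx\ge t\}\subset\Sigma.$$

For $x\in Z$ we have $\|x-tw\|^2\le(t+2h)^2-t^2\le4Rh$. Put $\delta=w^Tx-t\in[0,2h]$. For small $h$, uniformly in $t$ and $w$,

$$\|\Pi(x)\|^2\le\|x\|^2-\delta\big(2r-4C\sqrt{Rh}-2C^2h\big)\le\|x\|^2-r\delta . \tag{11}$$

Hence $\Pi(x)\in Z$, and the segment from $x$ to $\Pi(x)$ lies in $Z$.

We have $\Psi'(tw)X(tw)=0$, and $\Psi'$ is uniformly continuous on $\Sigma$. So $\|\Psi'(y)X(tw)\|\le\omega(h)$ for $y\in Z$, where $\omega(h)\to0$ independently of $t$ and $w$. Integrating along the segment and using (11) gives

$$\|\Psi(\Pi(x))-\Psi(x)\|\le\frac{\omega(h)}r\big(\|x\|^2-\|\Pi(x)\|^2\big). \tag{12}$$

For fixed $t$, cover the shell $\{t+h\le\|x\|\le t+2h\}$ by finitely many open half-spaces $\{w^Tx>t\}$. Let $Q_t$ be the composition of the corresponding projections. By (11), no factor increases the norm on $\mathbb B_{t+2h}$. Every point of the shell is moved by at least one factor, so $Q_t$ strictly decreases its norm. By compactness, this decrease has a positive lower bound. Therefore some iterate of $Q_t$ maps $\mathbb B_{t+2h}$ into $\mathbb B_{t+h}$.

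Compose these iterates for $t=R-2h,R-3h,\dots,r$. The resulting network $G$ fixes $\mathbb B_r$ and maps $\Sigma$ into $\Sigma\cap\mathbb B_{r+h}$. The estimates (12) telescope to $\|\Psi\circ G-\Psi\|\le\omega(h)R^2/r$. Choosing $h$ small finishes the proof. $\square$

*Proof.* (Proposition 4) Fix $0<\varepsilon<1$. The continuous functions

$$q_\lambda(x)=\max_{y\in K}\big(f(y)-\lambda\operatorname{dist}(x-y,[0,\infty)e_n)\big)$$

are nondecreasing in $x_n$. As $\lambda\to\infty$ they decrease to $f$ on $K$, uniformly by Dini's theorem. Truncating from below and mollifying gives a bounded smooth function $q$ with $\partial_nq\ge0$ and $|q-f|<\varepsilon$ on $K$.

Let $\zeta\ge0$ be smooth, compactly supported and equal to $1$ near $0$. Put

$$\tau(x)=\eta x_n+\zeta(x/\mu)\,q(x).$$

Choose first $\eta>0$ small and then $\mu$ large. Then $|\tau-f|<\varepsilon$ on $K$, and $\partial_n\tau\ge\eta/2$ everywhere. Moreover, $\tau(x)=\eta x_n$ outside some ball $\mathbb B_\rho\supset K$. In particular, the last coordinate of $\nu=\nabla\tau/\|\nabla\tau\|$ has a positive lower bound.

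Let $T=\max_{\mathbb B_\rho}|\tau|$. Choose a smooth nondecreasing function $\chi$ with $\chi(s)=s$ for $|s|\le T+1$ and $\chi'(s)=0$ for $|s|\ge T+2$. Choose a continuous $\theta:\mathbb R\to[0,1]$ equal to $1$ for $|s|\le T+2$ and to $0$ for $|s|\ge T+3$. For $p=-\ell e_1$ with $\ell$ large, define

$$\Psi=\chi\circ\tau,\qquad X(x)=(x-p)-\theta(\tau(x))\,\big(\nu(x)^T(x-p)\big)\,\nu(x).$$

Then $\Psi'X=0$.

Consider the shell $\{\ell-\rho-1\le\|x-p\|\le\ell+\rho\}$, which contains $\mathbb B_\rho$. The coordinate $x_n$ is bounded on $\{|\tau|\le T+3\}$. Hence, on this part of the shell, the last coordinate of $(x-p)/\|x-p\|$ tends uniformly to $0$ as $\ell\to\infty$. For large $\ell$, the vector $x-p$ is therefore not parallel to $\nu(x)$ there. It follows that $(x-p)^TX(x)>0$ on the whole shell.

Apply Proposition 3 with centre $p$. For $x\in K$ we get $\|G(x)-p\|<\ell-\rho$, so $G(x)\notin\mathbb B_\rho$. Thus

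$$|\chi(\eta G_n(x))-\tau(x)|\le\varepsilon ,$$

where $G_n$ is the last component of $G$. In particular $|\chi(\eta G_n(x))|<T+1$, which forces $\chi(\eta G_n(x))=\eta G_n(x)$. The network $\eta G_n$ is thus within $2\varepsilon$ of $f$ on $K$. $\square$

*Proof.* (Theorem 3) Let $\Delta$ be the right side of (10). Radial projection $\Gamma\to S^{n-1}$ is a continuous bijection of compact sets, and hence a homeomorphism. So $\Gamma$ is the boundary of the compact set $\{tx:x\in\Gamma,\ 0\le t\le1\}$, which contains $E$. Applying Corollary 1 to $F$ and $-F$ shows that every network has error at least $\Delta$.

For the converse, Proposition 5 allows us to take $\sigma=\mathrm{ReLU}$. After scaling, we may assume

$$E\subset\mathbb B_{r_0},\qquad 0<r_0<1<r_1=\operatorname{dist}(0,\Gamma).$$

After a rotation, no line parallel to $e_n$ contains two points of $E$.

Fix $\varepsilon>0$, and put $m_-=\min_\Gamma f-\Delta$ and $m_+=\max_\Gamma f+\Delta$. Choose distinct points $p_-,p_+\in\Gamma$ at which $f|_\Gamma$ is minimal and maximal, respectively. On $E$, truncate $f$ to $[m_-,m_+]$. On small disjoint neighbourhoods of $p_\pm$ in $\Gamma$, interpolate between $f$ and $m_\pm$ with cutoff functions. This gives a continuous $f_1:M\to[m_-,m_+]$ with $|f-f_1|\le\Delta+\varepsilon$ and $f_1=m_\pm$ near $p_\pm$.

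There is a smooth isotopy of $S^{n-1}$ that moves $p_\pm/\|p_\pm\|$ to $\pm e_n$. Follow it by an isotopy along the meridians that enlarges small caps around the two poles. We obtain a smooth isotopy $(\phi_s)_{0\le s\le1}$, with $\phi_0=\mathrm{id}$, for which the function $f_2$ on $S^{n-1}$ defined by

$$f_2\big(\phi_1(x/\|x\|)\big)=f_1(x),\qquad x\in\Gamma,$$

equals $m_-$ on $\{x_n\le0\}$ and $m_+$ on $\{x_n\ge\sqrt{1-r_0^2}\}$. Put $f_2=f_1$ on $E$.

Consider a line parallel to $e_n$ that meets $K=S^{n-1}\cup E$. Its lowest point in $K$ has value $m_-$. It contains at most one point of $E$, and in that case its highest point in $K$ has value $m_+$. So Proposition 4 applies, and gives $F_2\in\mathcal{NN}_{\mathrm{ReLU}}(n)$ with $|F_2-f_2|<\varepsilon$ on $K$.

Let $s:\mathbb R\to[0,1]$ be smooth, equal to $0$ near $1$ and equal to $1$ on $[r_1,\infty)$. Define

$$\Psi(x)=\phi_{s(\|x\|)}(x/\|x\|).$$

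This map sends each sphere about $0$ diffeomorphically onto $S^{n-1}$. So $\ker\Psi'(x)$ is a line transverse to that sphere. It contains a unique vector $X(x)$ with $x^TX(x)=1$, and $X$ is continuous.

Apply Proposition 3 with $r=1$ and $R=\max_\Gamma\|x\|$. The resulting network $G$ fixes $E$. Near the unit sphere we have $\Psi(y)=y/\|y\|$. Hence $G(x)$ can be made uniformly as close to $\phi_1(x/\|x\|)$ on $\Gamma$ as we wish. By continuity of $F_2$, we can arrange $|F_2\circ G-f_1|<2\varepsilon$ on $M$. The network $F_2\circ G$ has width at most $n$ and error at most $\Delta+3\varepsilon$. $\square$

## 5 COMPLEXITY

A width bound is easy to check, so one may ask whether Theorem 1(a) has an equally simple equivalent. Unless $\mathrm P=\mathrm{NP}$, it does not.

**Theorem 4.** *For rational weights, with $n$ part of the input, deciding the conditions of Theorem 1 is coNP-complete. This remains true for $L=3$. For $L=2$, the problem is solvable in polynomial time.*

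*Proof.* Once the sign vectors of the $u_j$ are given, (2) is a linear feasibility problem and (3) is a rank computation. So the existence of a certificate is in NP. For $L=2$, the sign vector is prescribed by $W_2$, which gives a polynomial algorithm.

For hardness, take a 3-SAT formula with $p$ variables and $q$ clauses of three literals each. For $(\xi,t)\in\mathbb R^{p}\times\mathbb R$, give the $i$-th variable the value $\xi_i$ and its negation the value $3t-\xi_i$. Let $\ell_k$ be the sum of the three values in clause $k$. Let $V\subset\mathbb R^{2p+q+1}$ be the subspace of all vectors

$$\Big((\xi_i-t,\ 2t-\xi_i)_{i\le p},\ \ (\ell_k-3t)_{k\le q},\ \ t\Big).$$

Let the columns of $W_1$ form a rational basis of $V^\perp$, so that $n=p+q$. Put $W_3=(1,\dots,1)\in\mathbb R^{1\times(2p+1)}$, and define $W_2$ by

$$W_2^T(\mu,\nu,\rho)=\big((\mu_i-\nu_i,\ \nu_i-\mu_i)_{i\le p},\ \rho,\dots,\rho\big),\qquad \mu,\nu\in\mathbb R^p,\ \rho\in\mathbb R.$$

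These matrices are computable in polynomial time.

Condition (2) requires $u_2>0$ and $u_1\in V$. It is therefore solvable exactly if some vector of $V$ has its last $q+1$ entries positive and has signs $(+,-)$, $(-,+)$ or $(0,0)$ in each of the first $p$ pairs. Each pair sums to $t>0$, which excludes $(0,0)$. So $u_1$ has no zero entry, and (3) holds because $W_1$ has rank $n$.

Given such a vector, each $\xi_i$ satisfies $\xi_i>2t$ or $\xi_i<t$. Declare the variable true in the first case and false in the second. False literals have value less than $t$, so $\ell_k>3t$ forces a true literal in every clause.

Conversely, a satisfying assignment gives such a vector: take $t=1$, with $\xi_i=5/2$ for true variables and $\xi_i=1/2$ for false ones. Thus a certificate exists exactly if the formula is satisfiable. $\square$

## 6 CONCLUSION

The maximum principle is governed by a sign and rank condition on the weights. Narrow networks satisfy this condition automatically, and open sets of weights satisfy it at every larger width. When it fails, the biases alone can create a strict local maximum for any bounded, non-constant, continuous, nondecreasing activation. At width $n$, the principle is also the only obstruction to approximation on a sphere with finitely many inner points.

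The criterion concerns all biases at once, so an individual network may obey the principle although its weights have a certificate. For ReLU with fixed neuron signs, the criterion is sufficient but not necessary (Example 3). We leave open an equally explicit exact criterion for that case, as well as depth bounds in Theorem 3.

## A APPENDIX

### PROOF OF PROPOSITION 5

We combine the rescaling of activations used by Kidger & Lyons (2020) with the Lie bracket method of control theory. For the use of that method in deep learning, see Cuchiero et al. (2020) and Agrachev & Sarychev (2022).

*Proof.* Call a continuous map *approximable* if it is a uniform limit of $\mathcal{NN}^n_\sigma(n)$ on each compact subset of its domain. Compositions of approximable maps are approximable, by uniform continuity on compact sets. It thus suffices to approximate coordinatewise ReLU. Let $t_0$ be the point in (R).

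Suppose first that the one-sided derivatives at $t_0$ differ. As $s\downarrow0$, the functions $(\sigma(t_0+st)-\sigma(t_0))/s$ converge locally uniformly to a function with two different slopes. By monotonicity, these slopes do not have opposite signs. Up to affine changes of argument and value, the limit is a leaky ReLU with negative-side slope in $[0,1)$. Its iterates converge locally uniformly to ReLU.

Now suppose that $\sigma'(t_0)\sigma''(t_0)\ne0$. Let $\mathcal V$ be the set of smooth vector fields $X$ on $\mathbb R^n$ with the following property: on every compact set, the uniform distance from $\mathrm{id}+sX$ to $\mathcal{NN}^n_\sigma(n)$ is $o(|s|)$ as $s\to0$.

Composition shows that $\mathcal V$ is a vector space. It contains the affine fields and is invariant under linear changes of coordinates. It also contains every smooth locally uniform limit of its elements.

The flows of fields in $\mathcal V$ are approximable wherever they exist, because Euler's method still converges when each step has an additional error $o(|s|)$. The commutator of the time $\sqrt s$ flows of $X,Y\in\mathcal V$ is $\mathrm{id}+s[X,Y]+o(s)$, where $[X,Y]=Y'X-X'Y$. Exchanging $X$ and $Y$ reverses the sign. Hence $\mathcal V$ is closed under brackets.

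With $\kappa=\sigma''(t_0)/(2\sigma'(t_0))\neq0$, we have locally uniformly

$$\sigma_s(t):=\frac{\sigma(t_0+st)-\sigma(t_0)}{s\,\sigma'(t_0)}=t+s\kappa t^2+o(|s|).$$

Applying $\sigma_s$ in the first coordinate and $\sigma_{s^2}$ in the others shows that $x_1^2e_1\in\mathcal V$. Linear changes of coordinates and scaling give $(w^Tx)^2v\in\mathcal V$ whenever $w^Tv\ne0$. Limits and polarization then give all quadratic fields. Since $n\ge2$, we can use the identities

$$[x_1^2e_2,\ x_1x_2e_1+x_2^2e_2]=x_1^3e_1,\qquad[x_1^2e_1,\ x_1^ke_1]=(k-2)\,x_1^{k+1}e_1 .$$

They show that $\theta(x_1)e_1\in\mathcal V$ for every polynomial $\theta$. By the Weierstrass theorem, the same holds for every smooth $\theta$.

Choose $\theta$ smooth and bounded, positive on $(-\infty,0)$ and zero on $[0,\infty)$. As time tends to infinity, the flow of $\theta(x_1)e_1$ converges locally uniformly to

$$x\mapsto(\mathrm{ReLU}(x_1),x_2,\dots,x_n).$$

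Repeating this in each coordinate completes the proof. $\square$
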